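\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\err}{O_*(\sqrt{\Pi})}

\title{The Polyak-{\L}ojasiewicz Condition Alone Gives No Polynomial Utility Bound for Pairwise Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Utility bounds for non-convex pairwise learning, with or without privacy, often replace strong convexity by the Polyak-{\L}ojasiewicz (PL) condition on the empirical risk.
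For pointwise losses the replacement has no statistical cost.
If the data-dependent part of the loss is $G$-Lipschitz and every empirical risk is $\mu$-PL, every empirical minimizer has expected excess population risk $\mathcal{O}(G^2/(\mu n))$, whatever the dimension and the smoothness.
We ask whether some algorithm does as well for pairwise losses, and prove that none comes close.
Under the same assumptions, the minimax excess population risk is $\Omega(G^2/(\mu\log^2 n))$.
This is tight up to the logarithm, because $\mathcal{O}(G^2/\mu)$ is attained without reading the data.
The bound covers all algorithms, including those that know the loss and have unlimited computation.
It also shows that no accurate rule for choosing among empirical minimizers can have the $\mathcal{O}(G^2/(\mu n))$ locally elastic stability suggested by the pairwise influence function.
\end{abstract}

\section{Introduction}

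A pointwise loss scores a model on one example, and a pairwise loss scores it on two.
Ranking, metric learning and moment matching are pairwise problems.
Their statistical theory usually runs parallel to the pointwise one, since $n$ examples contain $\lfloor n/2\rfloor$ independent pairs.
For instance, strongly convex Lipschitz problems of either kind can be learned at the rate $G^2/(\mu n)$.

Kang, Liu, Li and Wang \cite{kang} study differentially private pairwise learning without convexity.
They assume that the pairwise empirical risk satisfies the PL condition.
They also introduce a pairwise influence function, and use it to argue that empirical minimizers have pairwise locally elastic stability of order $1/n$.
Their bounds involve the dimension $p$ and the smoothness $L$ as well as $G$ and $\mu$.
Privacy noise explains the appearance of $p$, and gradient descent explains that of $L$.
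In pointwise learning, both disappear once privacy and computation are set aside.
This suggests a question about the assumption itself.
\begin{quote}
\emph{If the pairwise empirical risk of every dataset is PL, can the population risk be minimized at a rate that depends only on $G$, $\mu$ and $n$?}
\end{quote}
Splitting the data into disjoint pairs does not settle this, because an average over disjoint pairs need not be PL.
We show that no polynomial rate is possible. Our contributions are as follows.\\
\textbf{A Lower Bound for All Algorithms.}
For each large $n$ we construct a smooth pairwise loss whose empirical risks are all globally $\mu$-PL, and on which every algorithm has worst-case excess population risk $\Omega(G^2/(\mu\log^2n))$.
Thus $n$ examples improve on no examples by at most a factor $\mathcal{O}(\log^2n)$.
For pointwise losses they improve on no examples by a factor of order $n$.\\
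\textbf{No Stable Choice of Minimizer.}
On this loss, each empirical minimizer lies within $\mathcal{O}(G/(\mu n))$ of a minimizer for any adjacent dataset.
Yet no algorithm is both empirically accurate and stable, even in the averaged, locally elastic sense.\\
\textbf{From Adaptive Queries to PL Landscapes.}
Our main technical step turns $K$ adaptive rounds of mean estimation into one pairwise loss that is PL for all datasets.
The cost in $G^2/\mu$ is only $\log^2K$.

Section 2 reviews earlier work and Section 3 fixes notation.
Section 4 describes the estimation problem behind the construction.
Section 5 states the bounds, and Section 6 compares them with known ones and explains the proof.
Section 7 gives examples and Section 8 concludes.
Complete proofs are in the Appendix.

\section{Related Work}

For pointwise losses, Charles and Papailiopoulos \cite{cp} derived uniform stability from the PL condition, assuming that the minimizers chosen on adjacent datasets are compatible.
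Lei and Ying \cite{ly} obtained dimension-free $1/n$ bounds in expectation for gradient-dominated objectives.
Nguyen-Cung and Nguyen \cite{nn} recently obtained high-probability bounds that need no stability of the chosen minimizer.

For pairwise losses, Lei, Ledent and Kloft \cite{llk} developed stability-based generalization bounds.
Under PL conditions, Kang et al.\ \cite{kang} analyzed gradient perturbation, and Yang et al.\ \cite{yang} analyzed a stochastic gradient method at a rate that depends on $L$.
Li and Liu \cite{ll} proved fast rates for a PL population risk, once $n$ exceeds a threshold depending on the dimension.
To our knowledge, the best earlier lower bound for our class is $\Omega(G^2/(\mu n))$, inherited from strongly convex problems.

Lower bounds in stochastic convex optimization show that empirical minimizers or gradient descent can overfit \cite{ssss,akl,bl}.
Those problems remain learnable by other algorithms.
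The non-convex lower bounds of Arjevani et al.\ \cite{arj} limit the learner to a stochastic gradient oracle.
We restrict neither the algorithm nor its access to the loss.

We borrow two ideas.
The first comes from adaptive data analysis: accurate answers identify the examples used to compute them, and later queries can exclude those examples \cite{hu,su,dssuv}.
Our queries must be fixed without knowledge of the distribution, as in the models of Elder \cite{elder} and of Nissim, Stemmer and Tsfadia \cite{nst}, so we prove the crude version that we need.
The second idea is the square-root weighting in Bourgain's embedding of trees into Hilbert space \cite{bourgain}.

\section{Preliminaries}

\subsection{Pairwise Learning}

The data universe $\cD$ is finite, the parameter space is $\R^p$, and $|\cdot|$ is the Euclidean norm.
A pairwise loss $\ell(\theta;z,z')$ is taken to be symmetric in $z,z'$.
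For $D=(z_1,\dots,z_n)$ and a distribution $\cP$, let
\[
L(\theta;D)=\frac1{n(n-1)}\sum_{i\ne j}\ell(\theta;z_i,z_j),\qquad
L_\cP(\theta)=\E_{z,z'\sim\cP}\,\ell(\theta;z,z').
\]
The excess population risk is $\Err_\cP(\theta)=L_\cP(\theta)-\inf L_\cP$.
Pointwise learning is the special case $\ell(\theta;z,z')=(f(\theta;z)+f(\theta;z'))/2$.
An algorithm is any randomized map $D\mapsto\cA_D\in\R^p$, and it may depend on $\ell$.
We write $c,C$ for positive absolute constants that may change from line to line.

\subsection{Stability}

\begin{definition}[Pairwise locally elastic stability \cite{kang}, extending \cite{dhs}]
Let $D^{-i}$ be $D$ with $z_i$ deleted. An algorithm has stability $\beta_n$ if
\[
|\ell(\cA_D;z,z')-\ell(\cA_{D^{-i}};z,z')|\le\beta_n(z_i;z,z')
\]
for all $D\in\cD^n$, all $i$ and all $z,z'$.
A randomized algorithm uses the same coins in both runs.
\end{definition}

\section{Pairwise Losses from Query Trees}

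A pairwise loss can measure the squared norm of a mean.
Given a vector-valued residual $r(\theta;z)$, put
\begin{equation}\label{eq:moment}
\ell_0(\theta;z,z')=\Big(1-\frac1n\Big)\langle r(\theta;z),r(\theta;z')\rangle+\frac{\|r(\theta;z)\|^2+\|r(\theta;z')\|^2}{2n}.
\end{equation}
Expanding the square shows that the empirical and population risks of $\ell_0$ are
\begin{equation}\label{eq:risks}
\Big\|\frac1n\sum_ir(\theta;z_i)\Big\|^2
\qquad\text{and}\qquad
\|\E_\cP r\|^2+\frac1n\E_\cP\|r-\E_\cP r\|^2 .
\end{equation}
Our residuals will be the errors made in answering adaptive queries.

\begin{definition}[Query tree]
For $k=1,\dots,K$, let $B_k$ be the unit ball of some $\R^{d_k}$, and let $N_k\subset B_k$ be a finite $\frac1{100}$-net of it.
The nodes of level $k$ are the answer histories $v\in V_k=N_1\times\dots\times N_{k-1}$.
Each $v\in V_k$ carries a query $f_v:\cD\to B_k$, with true answer $m_v=\E_\cP f_v(z)$.
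A transcript is a sequence $(a_1,\dots,a_K)\in N_1\times\dots\times N_K$.
Its round $k$ is \emph{accurate} if $|a_k-m_{(a_1,\dots,a_{k-1})}|\le1/5$.
\end{definition}

\subsection{Hardness Guarantees}

\begin{lemma}\label{lem:tree}
Let $n\ge2$ and $K=4n$.
There are a query tree of depth $K$ and a random distribution $\cP$ with the following property.
Any randomized rule that maps $D\sim\cP^n$ to a transcript produces at least $n$ inaccurate rounds with probability at least $1/2$.
\end{lemma}

We need a continuous version.
A \emph{strategy} $b$ assigns a vector $b_v\in\R^{d_k}$ to each $v\in V_k$.
It generates a random transcript: at $v$, choose $a\in N_k$ with probability proportional to $\exp(-T|a-b_v|^2)$, where $T=10^4\max_k\log|N_k|$.
Let $\pi_v(b)$ be the probability of visiting $v$.
It depends only on the entries of $b$ at proper ancestors of $v$, and $\sum_{v\in V_k}\pi_v=1$.
The transition probabilities are softmaxes of affine functions, so $\sqrt{\pi_v}$ is smooth with bounded derivatives.
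Define
\[
\MSE_\cP(b)=\frac1K\sum_v\pi_v(b)\,|b_v-m_v|^2 .
\]

\begin{lemma}\label{lem:strategy}
In the setting of Lemma \ref{lem:tree}, every strategy $\hat b$ computed from $D$ satisfies $\E\,\MSE_\cP(\hat b)\ge c_0:=1/1500$.
\end{lemma}

Both lemmas are proved in Appendix A.

\section{Utility Bounds}

A non-constant differentiable function on $\R^p$ cannot be both Lipschitz and PL; see, for example, \cite{menart}.
We therefore impose the Lipschitz condition on the part of the loss that depends on the data.
This is the part that determines the privacy noise in gradient perturbation, and it allows regularizers like those in the examples of \cite{kang}.
Corollary \ref{cor:lip} treats losses that are Lipschitz as a whole.

\begin{definition}[Admissible loss]
A loss $\ell(\theta;z,z')=\ell_0(\theta;z,z')+R(\theta)$ is \emph{$(G,\mu,n)$-admissible} if:
\begin{enumerate}
\item $\ell_0$ is $G$-Lipschitz in $\theta$;
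\item $\ell$ is $L$-smooth in $\theta$ for some finite $L$;
\item for every $D\in\cD^n$, the empirical risk attains its minimum and satisfies the PL condition
\[
|\nabla L(\theta;D)|^2\ge2\mu\big(L(\theta;D)-\min L(\cdot\,;D)\big)\qquad\text{for all }\theta\in\R^p .
\]
\end{enumerate}
\end{definition}

\subsection{Upper Bounds}

\begin{theorem}\label{thm:upper}
Let $\ell$ be $(G,\mu,n)$-admissible, let $D\sim\cP^n$, and let $\hat\theta$ be any minimizer of $L(\cdot\,;D)$.
\begin{enumerate}
\item[(a)] A minimizer $\theta_0$ for any fixed dataset in $\cD^n$ satisfies $\Err_\cP(\theta_0)\le2G^2/\mu$.
\item[(b)] For an independent $z\sim\cP$,
\[
\E\Big[\frac1n\sum_j\ell(\hat\theta;z,z_j)-L(\hat\theta;D)\Big]\le\frac{4G^2}{\mu n}.
\]
\item[(c)] If $\ell$ is pointwise, then $\E\,\Err_\cP(\hat\theta)\le8G^2/(\mu n)$.
\end{enumerate}
\end{theorem}

This theorem serves as a benchmark.
Bounds like (c) are known \cite{ly,nn}, and Appendix B gives a short proof under our exact hypotheses.
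Part (b) says that the PL condition controls pairs with one fresh example.
The population risk involves pairs with two.

\subsection{Lower Bound}

\begin{theorem}\label{thm:main}
There are absolute constants $c>0$ and $n_0$ such that the following holds for all $G,\mu>0$ and $n\ge n_0$.
There is a $(G,\mu,n)$-admissible pairwise loss for which every algorithm satisfies
\[
\sup_\cP\ \E_{D\sim\cP^n}\,\Err_\cP(\cA_D)\ \ge\ \frac{c\,G^2}{\mu\log^2n}.
\]
The same statement holds if condition 3 is replaced by the requirement that $L_\cP$ attain its minimum and be $\mu$-PL for every distribution $\cP$.
\end{theorem}

The proof is in Appendix C.
The main difficulty is that the PL inequality must hold at every parameter and for every dataset, including datasets that the hard distributions would almost never produce.

\begin{remark}
The loss depends on $n$.
Its dimension and smoothness constant are finite, but we do not bound them by any polynomial in $n$.
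So Theorem \ref{thm:main} does not contradict bounds that contain $p$ or $L$.
It shows that a polynomial rate must involve some such additional parameter.
\end{remark}

\begin{corollary}\label{cor:stab}
On the admissible loss of Theorem \ref{thm:main}, let $\cA$ have pairwise locally elastic stability $\beta_n$.
Then for some $\cP$, with $z,z',z''$ drawn independently from $\cP$,
\[
\E\big[\beta_n(z;z,z')+\beta_n(z';z,z')+2\beta_n(z'';z,z')\big]
+\E\big[L(\cA_D;D)-\min L(\cdot\,;D)\big]\ge\frac{c\,G^2}{\mu\log^2n}.
\]
\end{corollary}

\begin{remark}\label{rem:influence}
Replacing one example changes the empirical gradient by at most $4G/n$.
The PL condition bounds the distance to the set of minimizers by $|\nabla L|/\mu$ \cite{kns}.
Hence every minimizer is within $4G/(\mu n)$ of a minimizer for the adjacent dataset, which is the displacement an influence function describes.
By Corollary \ref{cor:stab}, these local choices cannot be assembled into one stable algorithm.
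In particular, the constant in the $\mathcal{O}(1/n)$ stability estimate of \cite[Lemma 1]{kang} cannot depend on $G$ and $\mu$ alone.
\end{remark}

For a Lipschitz function $F$, define the descending slope
\[
|\nabla^-F|(\theta)=\limsup_{\theta'\to\theta}\frac{(F(\theta)-F(\theta'))_+}{|\theta-\theta'|}.
\]
It equals $|\nabla F(\theta)|$ wherever $F$ is differentiable.

\begin{corollary}\label{cor:lip}
The lower bound of Theorem \ref{thm:main} also holds for a possibly non-smooth loss that is $G$-Lipschitz on $\R^p$ and satisfies, for all $D\in\cD^n$ and all $\theta$,
\[
|\nabla^-L(\cdot\,;D)|(\theta)^2\ge\min\big\{G^2/4,\ 2\mu\big(L(\theta;D)-\min L(\cdot\,;D)\big)\big\}.
\]
\end{corollary}

Some truncation at order $G^2$ is needed here, since the slope never exceeds $G$.
Both corollaries are proved in Appendix D.

\section{Comparisons}

Table \ref{tab} lists the minimax excess population risk when $p$ and $L$ are unrestricted.
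The $1/n$ lower bounds are the usual ones for estimating a one-dimensional mean.
The upper bound for unique minimizers follows from Remark \ref{rem:influence} by the standard stability argument, applied to $\ell_0$.
In the last row, the lower bound rises from $G^2/(\mu n)$ to within $\log^2n$ of the largest possible value.

\begin{table}[h]
\centering
\caption{Minimax risk when every empirical risk is $\mu$-PL, up to constants.}\label{tab}
\begin{tabular}{l|cc}
\hline
Loss & Lower bound & Upper bound\\
\hline
Pointwise & $G^2/(\mu n)$ & $G^2/(\mu n)$\\
Pairwise, unique empirical minimizers & $G^2/(\mu n)$ & $G^2/(\mu n)$\\
Pairwise (Theorems \ref{thm:upper} and \ref{thm:main}) & $G^2/(\mu\log^2n)$ & $G^2/\mu$\\
\hline
\end{tabular}
\end{table}

\subsection*{Technical Novelty}

\paragraph{Why pairs matter.}
The pointwise score $|f(z)-a|^2$ has optimal value $\mathrm{Var}(f)$, which varies with the query.
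Different branches of a query tree would then have different optimal values, and this creates suboptimal stationary points.
With \eqref{eq:moment}, a correct answer to any query has empirical risk zero.

\paragraph{For the PL condition.}
Changing an old answer changes all later queries, so it is an expensive move.
We instead add a clock $s$ that replays the tree and discounts old rounds.
The residual uses adjustable answers $y$, and a hinge penalty keeps them near the strategy $b$ that selects the queries.
From any point near the constraints, one can descend by advancing the clock, adjusting $y$, and correcting $b$ in the newest round only.
This correction is cheap because later rounds still have weight zero.
A learner cannot exploit the descent: at every time, one complete play of the tree carries a constant share of the weight.

\paragraph{For the Lipschitz constant.}
We scale the coordinates of a round of age $t$ by about $\sqrt t$.
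The squared Lipschitz constant and the squared speed of the descent then each contain one harmonic sum $\sum_{t\le K}1/t$.
Their product is the factor $\log^2n$.

\section{Examples}

\begin{example}[Moment matching]
By \eqref{eq:risks}, the hard empirical risk has the form $\|\frac1n\sum_ir(\theta;z_i)\|^2+R(\theta)$ with bounded $r$.
So Theorem \ref{thm:main} already holds for the regularized generalized method of moments.
Gradient descent with step $1/L$ drives this objective to zero geometrically, on every dataset and from every starting point.
The lower bound applies to its output, and to gradient perturbation at every noise level.
\end{example}

\begin{example}[Ranking and metric learning]
The convex ranking and metric learning losses of \cite{kang}, with a ridge penalty, have unique empirical minimizers.
They belong to the second row of Table \ref{tab}.
Theorem \ref{thm:main} shows that verifying the PL condition is not enough to carry their rate over to non-convex models with many minimizers.
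\end{example}

\section{Conclusions}

The PL condition on all datasets gives the rate $G^2/(\mu n)$ in pointwise learning.
In pairwise learning the minimax risk stays within a factor $\log^2n$ of $G^2/\mu$.
We have not determined whether this risk tends to zero at all.
We also leave open whether the lower bound holds with $p$ and $L/\mu$ polynomial in $n$.

\appendix

\section{Proofs of the Hardness Guarantees}

\subsection{Proof of Lemma \ref{lem:tree}}

Group the rounds into $2n$ stages of two rounds each, and put $\Delta=1/(100n)$.
Each example will have a vector of scores.
We show that every accurate stage separates the scores of one more training example from those of the population.

\paragraph{A feature map.}
For $t\in[-1,1]$ and integers $|i|\le1/\Delta$, let $\phi_i(t)=\cos(\frac\pi2(t/\Delta-i))$ if $|t/\Delta-i|<1$, and $\phi_i(t)=0$ otherwise.
Then $\phi(t)$ is a unit vector and $\phi$ is $(2/\Delta)$-Lipschitz.
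For $\sigma\in[-1,1]^K$, let $\Phi(\sigma)=\phi(\sigma_1)\otimes\dots\otimes\phi(\sigma_K)$.
This is a unit vector, and
\begin{equation}\label{eq:Phi}
|\Phi(\sigma)-\Phi(\sigma')|\le\frac{2K}\Delta|\sigma-\sigma'|_\infty,\qquad
\Phi(\sigma)\perp\Phi(\sigma')\ \text{ if }\ |\sigma-\sigma'|_\infty\ge2\Delta .
\end{equation}
For each vector $a$, fix a minimizer $\hat\sigma(a)$ of $|\Phi(\sigma)-a|$ over the cube.

\paragraph{Dimensions.}
For odd $k$, let $d_k$ be the dimension of $\Phi$.
For even $k$, give each $v\in V_k$ an independent hidden vector $u_v$, uniform on $[-d_k^{-1/2},d_k^{-1/2}]^{d_k}$.
The finite set $V_k$ depends only on earlier dimensions, and $|u_v|^2\to1/3$ in probability as $d_k\to\infty$.
We can therefore choose the even dimensions in turn, each at least $d=(200K^2\Delta^{-K-1})^2$, so that
\begin{equation}\label{eq:event1}
|u_v|\ge1/2\quad\text{for all }v
\end{equation}
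with probability at least $3/4$.

\paragraph{Data and queries.}
An example $z$ is a table $(x_v)$ indexed by the nodes of even level $k$, with $x_v\in\{\pm d_k^{-1/2}\}^{d_k}\cup\{0\}$.
Let $\chi$ equal $1$ on $[0,3\Delta]$, equal $0$ on $[4\Delta,\infty)$, and be linear in between.
For each history $w$ of even length we define $\sigma_w(z)\in[-1,1]^K$, starting from $\sigma_\emptyset=0$.
If $w$ has length $2j$ and $v=(w,a)$, put
\[
f_w(z)=\Phi(\sigma_w(z)),\qquad
\chi_v(z)=\chi\big(|\sigma_w(z)-\hat\sigma(a)|_\infty\big),\qquad
f_v(z)=\chi_v(z)\,x_v .
\]
The vector $\sigma_{(w,a,a')}(z)$ is obtained from $\sigma_w(z)$ by writing $\chi_v(z)$ and $\langle a',f_v(z)\rangle$ in positions $2j+1$ and $2j+2$.
None of these functions involves the hidden vectors.

\paragraph{The distribution.}
The gate $\chi_v(z)$ depends only on entries at proper ancestors of $v$.
Given the hidden vectors, generate $z\sim\cP$ from the root downwards.
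If $\chi_v(z)>0$, draw $x_v$ afresh with independent coordinates $\pm d_k^{-1/2}$ and mean $u_v$.
Otherwise set $x_v=0$.

\paragraph{Population scores concentrate.}
Define $\sigma^*_w$ by the same recursion, with new entries $\chi_v^*=\chi(|\sigma_w^*-\hat\sigma(a)|_\infty)$ and $\chi^*_v\langle a',u_v\rangle$.
Since $\chi$ is $(1/\Delta)$-Lipschitz,
\[
|\sigma_{(w,a,a')}(z)-\sigma^*_{(w,a,a')}|_\infty\le\Delta^{-1}|\sigma_w(z)-\sigma_w^*|_\infty+\chi_v(z)\,|\langle a',x_v-u_v\rangle| .
\]
The last term has mean at most $d^{-1/2}$.
By induction, for every $w$ and all hidden vectors,
\[
\E_\cP|\sigma_w(z)-\sigma^*_w|_\infty\le K\Delta^{-K}d^{-1/2}=\frac{\Delta}{200K}.
\]
Using \eqref{eq:Phi} and $m_v=\E_\cP[\chi_v(z)]\,u_v$, we obtain
\begin{equation}\label{eq:means}
|m_w-\Phi(\sigma_w^*)|\le\tfrac1{100},\qquad|m_v-\chi_v^*u_v|\le\tfrac1{100}.
\end{equation}

\paragraph{The posterior.}
Let $I_v=\{i:\chi_v(z_i)>0\}$, and write $x_v^i$ for the entry of $z_i$ at $v$.
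As a function of the hidden vectors, the likelihood of $D$ is proportional to
\[
\prod_v\prod_{i\in I_v}\prod_l(1+d_kx^i_{v,l}u_{v,l}).
\]
Given $D$, the coordinates of the hidden vectors are therefore independent.
Laplace's rule of succession gives
\[
\bar u_v:=\E[u_v\mid D]=\frac1{|I_v|+2}\sum_{i\in I_v}x_v^i .
\]
Condition on $D$ and on the coins of the rule, which fixes the transcript.
In each of its stages $(w,a,a')$, with $v=(w,a)$, the variable $\langle a',u_v\rangle$ has conditional variance at most $1/d$.
By Chebyshev's inequality,
\begin{equation}\label{eq:event2}
|\langle a',u_v-\bar u_v\rangle|\le\Delta\quad\text{in all $2n$ stages}
\end{equation}
with probability at least $1-2n/(d\Delta^2)\ge3/4$.
So \eqref{eq:event1} and \eqref{eq:event2} hold together with probability at least $1/2$.
Assume that they do.

\paragraph{Counting accurate stages.}
Call $i$ \emph{exposed} at $w$ if $|\sigma_w(z_i)-\sigma_w^*|_\infty\ge6\Delta$.
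An exposed index stays exposed along the transcript, because each position is written only once.

Consider a stage in which both rounds are accurate.
By \eqref{eq:means}, $|a-\Phi(\sigma_w^*)|\le1/4$, so $|\Phi(\hat\sigma(a))-\Phi(\sigma_w^*)|\le1/2$.
These unit vectors are not orthogonal, and \eqref{eq:Phi} gives $|\hat\sigma(a)-\sigma_w^*|_\infty<2\Delta$.
Hence $\chi_v^*=1$, and no $i\in I_v$ is exposed at $w$.

By \eqref{eq:means} again, $|a'-u_v|\le1/4$.
Thus $t:=\langle a',u_v\rangle\ge|u_v|(|u_v|-1/4)\ge1/8$.
By \eqref{eq:event2}, $\langle a',\bar u_v\rangle\ge t-\Delta>0$.
So $I_v$ is nonempty, and some $i\in I_v$ satisfies
\[
\langle a',x_v^i\rangle\ge(1+2/n)(t-\Delta)\ge t+23\Delta .
\]
If $\chi_v(z_i)\le1-6\Delta$, the first new score exposes $i$.
Otherwise $\langle a',f_v(z_i)\rangle\ge t+17\Delta$, and the second new score exposes $i$.

Every accurate stage thus exposes a new index, so there are at most $n$ such stages.
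Each of the other stages, of which there are at least $n$, contains an inaccurate round. \qed

\subsection{Proof of Lemma \ref{lem:strategy}}

The mean energy of a Gibbs distribution on $N_k$ exceeds the minimum energy by at most $\log|N_k|/T$.
Since $m_v\in B_k$, the answer $a$ drawn at $v$ satisfies
\[
\E|a-b_v|^2\le(|b_v-m_v|+10^{-2})^2+10^{-4}.
\]
Consequently $\E|a-m_v|^2\le6|b_v-m_v|^2+10^{-3}$.
Draw a transcript from $\hat b$.
By Lemma \ref{lem:tree}, its expected squared error per round is at least $\frac12\cdot\frac14\cdot\frac1{25}=\frac1{200}$.
Hence $6\,\E\,\MSE_\cP(\hat b)+10^{-3}\ge1/200$. \qed

\section{Proof of Theorem \ref{thm:upper}}

Write $V(D)=\min L(\cdot\,;D)$, and note that $\E V(D)\le\inf L_\cP$.

(a) The difference of two empirical risks is $2G$-Lipschitz, so $|\nabla L(\theta_0;D)|\le2G$.
The PL condition gives $L(\theta_0;D)-V(D)\le2G^2/\mu$. Take expectations.

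(b) Let $D^i$ be $D$ with $z_i$ replaced by $z$.
A fraction $2/n$ of the pairs changes, so $|\nabla L(\hat\theta;D^i)|\le4G/n$.
By the PL condition,
\[
L(\hat\theta;D^i)-L(\hat\theta;D)\le V(D^i)-V(D)+\frac{8G^2}{\mu n^2}.
\]
Summed over $i$, the left side equals $2\big[\frac1n\sum_j\ell(\hat\theta;z,z_j)-L(\hat\theta;D)\big]$.
The claim follows because $\E V(D^i)=\E V(D)$.

(c) For a pointwise loss, the expectation in (b) equals $\frac12\E[L_\cP(\hat\theta)-V(D)]$.
This is at least $\frac12\E\,\Err_\cP(\hat\theta)$. \qed

\section{Proof of Theorem \ref{thm:main}}

Take the tree of Lemma \ref{lem:tree} and put $H=\log K$.
The construction uses the absolute constant $c_1=c_0/(12e^6)$ and four more parameters, chosen in this order:
a large absolute constant $\gamma$, a small absolute constant $\nu\le1$, a small $\delta\le1$, and a large $\Lambda$.
Constants $C_*$, and those implied by $O_*(\cdot)$, may depend on $n$ and the tree.
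They do not depend on $\delta$, $\Lambda$, $\theta$ or $\cP$.

\subsection{The loss}

\paragraph{Slots and the clock.}
Take four disjoint copies of the tree, with $N$ nodes in total.
For $0\le j\le3$, level $i$ of copy $j$ is called \emph{slot} $k=jK+i$.
Whenever $v$ and $k$ occur together, $k$ is the slot of $v$.
For a family $x=(x_v)$, let $x_k$ be its block in slot $k$, and put
\[
\|x\|^2=\frac1K\sum_{k=1}^{4K}|x_k|^2 .
\]
Inner products of whole families use the same normalization.

Fix a smooth nondecreasing $S$ with $S=0$ on $(-\infty,0]$ and $S=1$ on $[1,\infty)$.
Define smooth $4K$-periodic functions by
\[
\psi(t)=S(t)\,e^{-t/K}S(6-2t/K)\quad(0\le t\le4K),\qquad
g(t)=\Big(1+K^2\sin^2\frac{\pi t}{4K}\Big)^{1/4}.
\]
Since $K\ge8$, we have $0\le\psi\le1$ and
\begin{gather}
\psi=0\text{ on }[3K,4K],\qquad\psi\ge e^{-3}\text{ on }[1,2K+1],\label{eq:psi1}\\
|\psi'|\le C\text{ on }[0,1],\qquad-C\le K\psi'\le-\psi\text{ on }[1,4K].\label{eq:psi2}
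\end{gather}
For a clock value $s\in\R$, write $\psi_k,\psi_k',g_k,g_k'$ for the values at $s-k$.
The unique slot with $s-k\in[0,1)$ modulo $4K$ is \emph{new}, and the others are \emph{old}.
We have $|(g^2)'|\le\pi/4$ and $g(t)^2\ge\max\{1,\operatorname{dist}(t,4K\mathbb Z)/2\}$.
Also $g_k^2\le2$ in the new slot. It follows that
\begin{equation}\label{eq:g}
1\le g_k^2\le2K,\qquad|g_k'|\le\frac1{g_k},\qquad|g_k'\psi_k+g_k\psi_k'|\le\frac C{g_k},\qquad\sum_k\frac1{g_k^2}\le CH .
\end{equation}

\paragraph{Parameters.}
Each node has a scalar $X_v$ and two vectors $b_v,Y_v$ of the same dimension as $f_v$.
The Euclidean parameter is
\[
\theta=\big(\sqrt H\,s,\ b/\sqrt N,\ X,\ Y\big).
\]
We abbreviate $\alpha_v=X_v/g_k$ and $y_v=Y_v/g_k$.
The probabilities $\pi_v(b)$ are computed within each copy.

\paragraph{The data term.}
Let $\mathrm{cut}(x)=S(8-|x|)\,x$.
This map is the identity for $|x|\le7$ and vanishes for $|x|\ge8$.
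Define $\ell_0$ by \eqref{eq:moment}, with
\[
r_k(\theta;z)=\mathrm{cut}\big((\alpha_vf_v(z)-y_v)_{v\text{ in slot }k}\big).
\]
Then $|r_k|\le8$.
The derivative of $r_k$ in $(X_k,Y_k)$ has norm at most $C/g_k$, and $|\partial_sr_k|\le C|g_k'|/g_k\le C/g_k^2$.
By \eqref{eq:g},
\begin{equation}\label{eq:lip}
|\nabla\ell_0|^2\le\frac C{K^2}\sum_k\frac1{g_k^2}+\frac1H\Big(\frac CK\sum_k\frac1{g_k^2}\Big)^2\le\frac{CH}{K^2}=:G_0^2 .
\end{equation}
The second derivatives of $\ell_0$ are bounded by $C_*$, because $\mathrm{cut}$ has compact support.

\paragraph{The regularizer.}
Put $X_v^*=g_k\psi_k\sqrt{\pi_v(b)}$ and $M=3\sqrt{2K}$.
Fix a smooth compactly supported $\kappa:\R\to[0,1]$ with $\kappa=1$ on $[-M-2,M+2]$ and $|\kappa'|\le1/(2M)$.
Let $\Pi=\Pi_1+\Pi_2$, where
\[
\Pi_1=\sum_v\big(X_v-\kappa(X_v)X_v^*\big)^2+\sum_k\big(|Y_k|-3\kappa(|Y_k|)g_k\big)_+^2,\qquad
\Pi_2=\sum_v(|b_v|-1)_+^2 .
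\]
The factors $\kappa$ serve only to make $\nabla\Pi$ globally Lipschitz.
Differentiation gives $|\nabla_{X,Y}\Pi|\ge\sqrt{\Pi_1}$ and $|\nabla_b\Pi|\ge2\sqrt{\Pi_2}-C_*\sqrt{\Pi_1}$.
Therefore
\begin{equation}\label{eq:PiPL}
\sqrt\Pi\le C_*|\nabla\Pi|\qquad\text{everywhere}.
\end{equation}
If $\Pi\le1$, then $|X_v|\le M+1$, $|Y_k|\le M+1$ and $|b_v|\le2$.
So the factors $\kappa$ equal $1$ near such a point.
Fix a smooth compactly supported function $\omega(b,X,Y)\in[0,1]$ that equals $1$ on a neighborhood of the set defined by these three bounds.
Define
\[
\zeta_v=y_v-\alpha_vb_v,\qquad h=(\|\zeta\|^2-c_1)_+,\qquad R=\nu\,\omega h^2+\Lambda\Pi\ \ge0 .
\]
All these functions are periodic in $s$.
Hence $\ell=\ell_0+R$ is $L$-smooth for some finite $L$.

For any distribution $\cP$ on $\cD$, put
\[
F_\cP(\theta)=\|\E_\cP r(\theta;z)\|^2+R(\theta)\ge0 .
\]
The choice $b_v=m_v$, $X=X^*$, $Y_v=X_vm_v$ gives $F_\cP=0$.
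At that point $\E_\cP\|r\|^2\le\|\alpha\|^2\le4$.
By \eqref{eq:risks}, with $\cP_D$ the empirical distribution of $D$,
\begin{equation}\label{eq:FL}
L(\theta;D)=F_{\cP_D}(\theta),\qquad\Err_\cP(\theta)\ge F_\cP(\theta)-4/n .
\end{equation}

\paragraph{The region $\Pi\le\delta$.}
Let $\rho_v=\alpha_vm_v-y_v$ and $\xi_v=\sqrt{\pi_v}\,(m_v-b_v)$.
In this region $\sum_v(\alpha_v-\psi_k\sqrt{\pi_v})^2\le\Pi$, so
\begin{equation}\label{eq:bounded}
|\alpha_k|\le2,\qquad|y_k|\le4,\qquad|\rho_k|\le6,\qquad|\xi_k|\le3,\qquad|\zeta_k|\le8 .
\end{equation}
The argument of $\mathrm{cut}$ also has norm at most $6$.
All cutoffs are therefore inactive near each point of the region, and there
\begin{equation}\label{eq:F}
F_\cP=\|\rho\|^2+\nu h^2+\Lambda\Pi .
\end{equation}
Finally, $\zeta_v=\alpha_v(m_v-b_v)-\rho_v$, which gives
\begin{equation}\label{eq:zeta}
\sum_k|\zeta_k+\rho_k-\psi_k\xi_k|^2\le9\Pi .
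\end{equation}

\subsection{The PL condition}

\begin{lemma}\label{lem:PL}
The parameters can be chosen so that $|\nabla F_\cP|^2\ge2\mu_0F_\cP$ for all $\theta$ and all $\cP$, where $\mu_0=c/(K^2H)$.
\end{lemma}

\begin{proof}
Fix $\cP$, and first fix a point with $\Pi\le\delta$.
We exhibit a direction $\dot\theta$ such that
\[
\dot F_\cP\le-F_\cP\qquad\text{and}\qquad|\dot\theta|\le CK\sqrt{HF_\cP}.
\]
A dot, or $\frac{d}{dt}$, denotes the derivative in this direction at this point.

\emph{Step 1: the direction.}
Let $\tau=h/c_1$, which is at most $256/c_1$ by \eqref{eq:bounded}.
Let $\lambda_k=\gamma K\tau$ in the new slot and $\lambda_k=0$ in old slots.
Let $\bar b_v$ be the projection of $b_v$ onto the unit ball. Set
\[
\dot s=K\tau,\qquad
\dot b_v=\lambda_k(m_v-b_v)+(\bar b_v-b_v),\qquad
\dot X=\dot X^*-(X-X^*).
\]
Since $Y_v=X_vm_v-g_k\rho_v$, we may choose $\dot Y$ so that
\[
\dot\rho_k=-(\gamma+\lambda_k)\rho_k .
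\]
The term $\lambda_k(m_v-b_v)$ changes $\pi$ only in later slots of the same copy.
For those slots $s-k\in[3K,4K]$ modulo $4K$, so $\psi_k=0$ by \eqref{eq:psi1}.
The term $\bar b-b$ has norm at most $\sqrt\Pi$. Hence
\begin{equation}\label{eq:alphadot}
\dot\alpha_v=K\tau\psi_k'\sqrt{\pi_v}+\err,\qquad
\dot X_v=K\tau(g_k'\psi_k+g_k\psi_k')\sqrt{\pi_v}+\err .
\end{equation}

\emph{Step 2: the penalty decreases.}
We claim that $\dot\Pi\le-2\Pi$.
Each $X_v-X_v^*$ has derivative $-(X_v-X^*_v)$.
If $|b_v|>1$, then $|m_v|\le1$ gives $\frac d{dt}|b_v|\le-(|b_v|-1)$.

Suppose now that $|y_k|>3$.
We have $\dot y_v=\dot\alpha_vm_v+(\gamma+\lambda_k)(\alpha_vm_v-y_v)$ and $|y_k|-|\alpha_k|\ge1$. Thus
\[
\tfrac d{dt}|y_k|\le K\tau|\psi_k'|-\gamma-\lambda_k+\err\le-2+\err .
\]
The last inequality holds by \eqref{eq:psi2} when $\gamma$ is a large absolute constant.
For small $\delta$ it follows that
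\[
\tfrac d{dt}\big[g_k(|y_k|-3)\big]\le-2+\err\le-1\le-g_k(|y_k|-3).
\]
This proves the claim.

\emph{Step 3: the hinge decreases.}
Differentiating $\zeta_v=\alpha_v(m_v-b_v)-\rho_v$ gives
\[
\dot\zeta_k=K\tau\psi_k'\xi_k-\lambda_k\zeta_k+\gamma\rho_k+\err .
\]
In an old slot, \eqref{eq:psi2}, \eqref{eq:bounded} and \eqref{eq:zeta} yield
\begin{align*}
\langle\zeta_k,\dot\zeta_k\rangle
&\le K\tau\psi_k'\psi_k|\xi_k|^2+C|\rho_k|+\err\\
&\le-\tau|\psi_k\xi_k|^2+C|\rho_k|+\err\\
&\le-\tau|\zeta_k|^2+C|\rho_k|+\err .
\end{align*}
In the new slot, $|\psi_k'\xi_k|\le C'$ for an absolute constant $C'$ that does not depend on $\gamma$.
We have $C'|\zeta_k|\le c_1/2+C'^2|\zeta_k|^2/(2c_1)$.
Taking $\gamma\ge1+C'^2/(2c_1)$ gives
\[
\langle\zeta_k,\dot\zeta_k\rangle\le-\tau|\zeta_k|^2+K\tau c_1/2+C|\rho_k|+\err .
\]
Sum over the slots and divide by $K$. Since only one slot is new,
\[
\langle\zeta,\dot\zeta\rangle\le-\tau\|\zeta\|^2+\tau c_1/2+C\|\rho\|+\err .
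\]
If $h>0$, then $\|\zeta\|^2>c_1$, and the first two terms on the right sum to at most $-h/2$.
Whether or not $h>0$, we conclude that
\[
\tfrac d{dt}h^2=4h\langle\zeta,\dot\zeta\rangle\le-2h^2+Ch\|\rho\|+C_*h\sqrt\Pi\le-h^2+C\|\rho\|^2+C_*\Pi .
\]
Also $\frac d{dt}\|\rho\|^2\le-2\|\rho\|^2$.
Choose $\nu\le1/C$ and $\Lambda\ge C_*$ for the last two constants in the display.
Then \eqref{eq:F} and Step 2 give $\dot F_\cP\le-F_\cP$.

\emph{Step 4: the direction is short.}
The clock contributes $\sqrt H\dot s=K\tau\sqrt H$.
The strategy contributes $|\dot b|/\sqrt N\le3\gamma K\tau+\sqrt\Pi$.
By \eqref{eq:alphadot} and \eqref{eq:g}, $|\dot X|\le CK\tau\sqrt H+\err$.
Finally,
\[
\dot Y_v=\dot X_vm_v-K\tau g_k'\rho_v+\gamma g_k\rho_v+\lambda_kg_k\rho_v .
\]
By \eqref{eq:g} and \eqref{eq:bounded}, these four families have Euclidean norms at most $|\dot X|$, $CK\tau\sqrt H$, $CK\|\rho\|$ and $CK\tau$, respectively.
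The last bound uses $g_k^2\le2$ in the new slot.
For large $\Lambda$ we obtain
\[
|\dot\theta|\le CK\sqrt H\,(\|\rho\|+h)+C_*\sqrt\Pi\le CK\sqrt{HF_\cP}.
\]
Since $F_\cP\le-\dot F_\cP\le|\nabla F_\cP|\,|\dot\theta|$, the lemma holds where $\Pi\le\delta$.

\emph{Step 5: the region $\Pi>\delta$.}
The function $F_\cP-\Lambda\Pi$ and its gradient are bounded by $C_*$ on all of $\R^p$.
If $\Lambda$ is large enough in terms of $\delta$ and $C_*$, then \eqref{eq:PiPL} gives, in this region,
\[
F_\cP\le2\Lambda\Pi,\qquad|\nabla F_\cP|\ge\frac{\Lambda\sqrt\Pi}{C_*}-C_*\ge\frac{\Lambda\sqrt\Pi}{2C_*}.
\]
For $\Lambda\ge8C_*^2$ these imply $|\nabla F_\cP|^2\ge F_\cP\ge2\mu_0F_\cP$.
\end{proof}

By \eqref{eq:lip}, \eqref{eq:FL} and Lemma \ref{lem:PL}, the loss is $(G_0,\mu_0,n)$-admissible, with $G_0^2/\mu_0\le CH^2$.

\subsection{The risk of an arbitrary algorithm}

We may assume that $\Lambda\ge\max\{9,1/\delta\}$.
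We extract a strategy $\hat b(\theta)$ from $\theta$ without using $\cP$.

If $\Pi>\delta$, put $\hat b=0$.
Then $\MSE_\cP(\hat b)\le1\le F_\cP(\theta)$.

Suppose that $\Pi\le\delta$.
At least $2K$ consecutive integers $k$ satisfy $s-k\in[1,2K+1]$.
Modulo $4K$, they include all the slots of some copy of the tree.
Let $\hat b$ be the restriction of $b$ to the first such copy.
By \eqref{eq:psi1}, \eqref{eq:zeta} and \eqref{eq:F},
\[
\MSE_\cP(\hat b)\le\frac{e^6}K\sum_k|\psi_k\xi_k|^2\le3e^6\big(\|\zeta\|^2+\|\rho\|^2+9\Pi\big)\le3e^6\big(c_1+h+F_\cP\big).
\]
Moreover, $h\le c_1+h^2/c_1\le c_1+F_\cP/(\nu c_1)$.

In both cases, the choice of $c_1$ gives
\[
\MSE_\cP(\hat b(\theta))\le c_0/2+CF_\cP(\theta).
\]
Draw $\cP$ as in Lemma \ref{lem:tree}, and apply Lemma \ref{lem:strategy} to $\hat b(\cA_D)$.
This gives $\E F_\cP(\cA_D)\ge c_2$ for an absolute constant $c_2>0$.
By \eqref{eq:FL}, $\E\,\Err_\cP(\cA_D)\ge c_2/2$ once $n\ge8/c_2$.
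Some fixed $\cP$ satisfies the same bound.

To reach prescribed $G$ and $\mu$, replace $\ell(\theta;\cdot)$ by $A\,\ell(\theta/B;\cdot)$, where $AG_0/B=G$ and $A\mu_0/B^2=\mu$.
Excess risks are multiplied by
\[
A=\frac{G^2/\mu}{G_0^2/\mu_0}\ge\frac{c\,G^2}{\mu\log^2n}.
\]
For the last sentence of the theorem, use $\ell_0=\langle r(\theta;z),r(\theta;z')\rangle$ in place of \eqref{eq:moment}.
Then \eqref{eq:lip} still holds and $L_\cP=F_\cP$ for every $\cP$, so the same argument applies. \qed

\section{Proofs of the Corollaries}

\paragraph{Corollary \ref{cor:stab}.}
Fix $i\ne j$, and form $D'$ by replacing $z_i,z_j$ with independent copies $z_i',z_j'$.
Then $\E\,\ell(\cA_{D'};z_i,z_j)=\E L_\cP(\cA_D)$.
Each replacement passes through a common dataset of size $n-1$, so
\[
|\ell(\cA_{D'};z_i,z_j)-\ell(\cA_D;z_i,z_j)|\le\sum_{l\in\{i,j\}}\big[\beta_n(z_l;z_i,z_j)+\beta_n(z_l';z_i,z_j)\big].
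\]
Averaging over $i\ne j$ shows that the first expectation in the corollary is at least $\E[L_\cP(\cA_D)-L(\cA_D;D)]$.
Since $\E\min L(\cdot\,;D)\le\inf L_\cP$, the two expectations together are at least $\E\,\Err_\cP(\cA_D)$.
Now apply Theorem \ref{thm:main}. \qed

\paragraph{Corollary \ref{cor:lip}.}
Take the $(G/4,\mu,n)$-admissible loss $\ell_0+R$ constructed above, for which $R\ge0$.
Replace $R$ by
\[
\tilde R(\theta)=\min_{\theta'}\big\{R(\theta')+\tfrac34G|\theta-\theta'|\big\},
\]
and fix a measurable choice $\theta'=\theta'(\theta)$ of minimizer.
The new loss is $G$-Lipschitz.

Let $J$ be any empirical or population risk of the old loss, and let $\tilde J$ be the corresponding risk of the new one.
Then $J(\theta')\le\tilde J(\theta)\le J(\theta)$, so $J$ and $\tilde J$ have the same infimum.
Mapping an output $\theta$ to $\theta'$ therefore turns an algorithm for the new loss into one for the old loss, with no larger excess risk.
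This transfers the lower bound.

If $\theta'\ne\theta$, moving from $\theta$ towards $\theta'$ decreases $\tilde J$ at rate at least $3G/4-G/4=G/2$.
If $\theta'=\theta$, then $\tilde J\le J$ with equality at $\theta$, so $|\nabla^-\tilde J|(\theta)\ge|\nabla J(\theta)|$.
For an empirical risk $J$, the PL condition then gives the stated inequality. \qed

\end{document}
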